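# Quadratic Regularization for Single-Distance Phase Retrieval and Phase Contrast Tomography of Extended Gaussian Specimens

Claude

*Autonomous unpublished manuscript*

One in-line hologram is usually considered insufficient to recover both the phase and the absorption of a specimen that fills the beam. We study this problem for the exact Fresnel model. The specimen is a stationary Gaussian field with rapidly decaying correlations and a spectrum of order $|k|^{-2-2H}$, $H>0$, in which refraction dominates absorption at high frequencies. We prove that one image determines phase and absorption almost surely, given their constant means, however strong the object is. An explicit noniterative method converges at the rate $\delta^{H/(1+H)^2}$ in the level $\delta$ of a white noise. When the joint spectrum of phase and absorption is nondegenerate, no method has a better mean-square rate, and the linearized model does not determine the object even without noise. A convergence rate for the visible frequencies in tomography of a slab is deduced.

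## 1. Introduction

In-line phase contrast imaging records the intensity $I=|DT|^2$, where $D$ is the Fresnel propagator and $T=e^{-B+i\varphi}$ is the transmittance. Sixou [1] asked whether the usual regularization methods converge as the noise vanishes, and at what rate. He treated the Tikhonov, quasiparticle and mollification filters for the linearized contrast transfer function (CTF) model of a pure phase object, and coupled mollification with Radon inversion. The zeros of the CTF away from the origin were left to measurements at further distances. The quasiparticle filter, however, was designed for one distance and large phase shifts [2], and it was observed to fail beyond a critical strength [3]. The underlying question is whether any method converges for a strong object seen at one distance.

To our knowledge, the existing theorems for one image of a general complex object rely on a support constraint. Maretzke [4] proved uniqueness for compactly supported objects. Maretzke and Hohage [5] proved stability of the linearized problem, with a constant that deteriorates exponentially with the Fresnel number of the support. Without constraints, the CTF model needs two distances to separate $B$ from $\varphi$ [6]. Iterative single-image reconstructions have been demonstrated experimentally [7]. Hohage, Karimi and Müller [8] obtain uniqueness from intensity correlations over many realizations of a random beam, with the sample confined to half of the illuminated area.

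We consider one coherent exposure of a specimen with no empty beam around it. Uniqueness cannot hold for all objects, since $D^{-1}(e^{i\chi}DT)$ has the same intensity as $T$ for every real $\chi$. We show that it holds for almost every specimen in a class of Gaussian fields containing the Matérn fields with dominant refraction (Definition 1). The method is to back-propagate a high-frequency band of the hologram, *square it without taking the modulus*, and mollify. The result approximates a multiple of $T^2$. The reason is that the back-propagated band contains the fine texture of the specimen multiplied by the local value of $T$. The square of this texture has a nonzero mean, whereas the twin-image terms come from distant parts of the specimen and average out.

Theorem 8 gives the rate $\delta^{H/(1+H)^2}$ for $B$ and the unwrapped phase $\varphi$. Theorem 9 proves that this rate is optimal among all methods when the joint spectrum of $(B,\varphi)$ is nondegenerate. In that case the linearized data do not determine the object, so it is the nonlinearity that makes the problem solvable.

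Several ideas are borrowed. Lemma 4 rests on Guigay's formula [9]. Squaring to remove an unknown real modulation is classical in carrier recovery [10], and Thon rings [11] use the texture of a specimen to measure the transfer function. Recovery of a local variance from one realization is known in random scattering [12] and volatility estimation [13]. The lower bound follows the van Trees method [14].

Section 2 sets up the model and shows the limits of the linear approaches. Section 3 contains the method and its optimality, and Section 4 treats tomography.

## 2. Phase Retrieval for Extended Specimens

### 2.1. The Direct Problem

We write $\hat f(k)=\int e^{-ik\cdot x}f(x)\,dx$ and $\bar dk=(2\pi)^{-2}dk$. A Fourier multiplier and its symbol are denoted by the same letter. For the wavelength $\lambda$ and the distance $d$, the unit of length is $\sqrt{\lambda d/2\pi}$. Then $D(k)=e^{-i|k|^2/2}$, and

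$$D^{\pm1}(e^{iq\cdot x}F)(y)=e^{iq\cdot y\mp i|q|^2/2}\,(D^{\pm1}F)(y\mp q).\tag{1}$$

We fix $H>0$ and set $s(k)=(1+|k|^2)^{-(1+H)/2}$. We also fix a smooth, radially nonincreasing cutoff $\eta$, equal to $1$ for $|k|\le1$ and to $0$ for $|k|\ge2$.

**Definition 1.** A complex scalar or vector field on $\mathbb R^2$ is *admissible* if it has the form $\mu+g*\xi$, where $\mu$ is constant, $\xi$ is a finite vector of independent real white noises, and the complex kernel $g$ satisfies

$$|\hat g(k)|\le Cs(k),\qquad \int_{|x|>R}|g|^2\le C_NR^{-N}\quad\text{for all }N.\tag{A}$$

A *specimen* is an admissible scalar field $\psi=-B+i\varphi$. Let $\mathbf S$ be the spectral density matrix of $(B,\varphi)$, with diagonal entries $S_B$ and $S_\varphi$. We use two further conditions, with $c>0$:

$$S_\varphi(k)-S_B(k)\ge c\,s(k)^2\quad\text{for large }|k|,\tag{B}$$

$$\mathbf S(k)\ge c\,s(k)^2\,\mathrm{Id}\quad\text{for all }k.\tag{C}$$

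For example, let $\varphi$ and $B$ be independent Matérn fields with spectra $a^2s^2$ and $b^2s^2$, where $a>b\ge0$ are arbitrary. Then (A) and (B) hold, and (C) holds if $b>0$.

Under (C), the pseudoinverse of the symbol of $(\operatorname{Re}g,\operatorname{Im}g)$ defines a real-linear map $V\mapsto\mathcal RV$ into real vector functions, with

$$g*\mathcal RV=V,\qquad\|\mathcal RV\|_{L^2}\le C\|s^{-1}V\|_{L^2}.\tag{2}$$

All stationary fields below are translates of square-integrable functions of the white noises. They are therefore jointly stationary and mean-square continuous. We write $\|F\|_p=(\mathbb E|F(x)|^p)^{1/p}$. A bounded continuous multiplier $M$ acts through the spectral representation, and $\|MF\|_2^2=\int|M|^2d\nu_F$, where $\nu_F$ is the uncentered spectral measure. This action is a convolution when $M$ has an integrable kernel, and an $L^2$ limit of convolutions in general.

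The data are

$$Y=I+\delta W,\qquad I=|u|^2,\qquad u=DT,\qquad T=e^\psi,\tag{3}$$

where $W$ is a real white noise independent of $\xi$. The constant $\mu=\mathbb E\psi$, whose imaginary part is unobservable, is taken as known. Constants $C,c$ may depend on $H$, $p$, $|\mu|$ and the constants in (A)–(C), but not on $\delta$.

### 2.2. Exponentials of Gaussian Fields

**Lemma 2.** *If $\psi$ is admissible and scalar, then $m=\mathbb Ee^\psi\ne0$, and $e^\psi-m$ has a spectral density bounded by $Cs^2$. The constant depends only on $H$, $|\mu|$ and $\sup|\hat g|/s$.*

*Proof.* We have $m=\exp(\mu+\frac12\mathbb E(\psi-\mu)^2)$. The covariance of $e^\psi$ is $|m|^2(e^{c(x)}-1)$, where $\hat c=|\hat g|^2\le Cs^2$. Expand the exponential and use $s^2*s^2\le Cs^2$. $\square$

We use the following standard facts [15, Chapter 1]. Let $F=\sum F_n$ be the Wiener chaos expansion and $\nabla$ the Malliavin derivative in $\xi$.

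* For $p\ge2$, $\|F\|_p^2\le\sum(p-1)^n\|F_n\|_2^2$ (hypercontractivity).
* For smooth $F$, the kernel of $F_n$ is $\mathbb E\nabla^nF/n!$ (Stroock's formula).
* If $v$ is a random $L^2$ function with $\sum(n+1)\mathbb E\|v_n\|_{L^2}^2<\infty$, then this sum bounds $\mathbb E(\operatorname{div}v)^2$. Moreover $\mathbb E[\Phi\operatorname{div}v]=\mathbb E\langle\nabla\Phi,v\rangle$ whenever $\Phi$ and $\nabla\Phi$ are square integrable.

An *elementary functional* of an admissible field $\Psi$ is $F(\Psi)=\int e^{\ell_t(\Psi)}d\varrho(t)$. Here $\varrho$ is a finite complex measure, and $\ell_t(\Psi)$ is a finite complex-linear combination of values of the components of $\Psi$, with coefficients bounded in $\ell^1$ uniformly in $t$. An *exponential functional* is one that can be approximated in $L^2$ by elementary functionals, simultaneously on any finite family of admissible fields.

**Lemma 3.** *Let $p\ge2$, let $\Psi'$ be an independent copy of $\Psi$, and define the admissible field*

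$$\Psi^*=\mu+\sqrt{p-1}\,(\Psi-\mu)+i\sqrt{p-2}\,(\Psi'-\mu).$$

*Every exponential functional satisfies*

$$\|F(\Psi)\|_p^2\le\sum_n(p-1)^n\|F(\Psi)_n\|_2^2\le\|F(\Psi^*)\|_2^2.\tag{4}$$

*Exponential functionals are stable under sums, products and bounded continuous multipliers.*

*Proof.* Put $a=\sqrt{p-1}$ and $X=\ell_t(\Psi-\mu)$. In terms of Wick powers,

$$\mathbb E\big[e^{\ell_t(\Psi^*-\mu)}\mid\xi\big]=e^{aX-(a^2-1)\mathbb EX^2/2}=e^{\mathbb EX^2/2}\sum_n\frac{a^n}{n!}:\!X^n\!:.$$

Hence $\mathbb E[F(\Psi^*)\mid\xi]=\sum a^nF(\Psi)_n$ for elementary $F$. Jensen's inequality and hypercontractivity give (4), which passes to limits by Fatou's lemma. By (4), the approximations can be taken in every $L^p$, so products are allowed. Multipliers are limits of convolutions with integrable kernels, which preserve elementary functionals. $\square$

Thus an $L^2$ bound on an exponential functional, valid for all admissible fields, holds in every $L^p$. Complex conjugates are handled by treating $\bar\psi$ as a second component of $\Psi$.

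**Lemma 4.** *Let $f,\tilde f$ be centered, jointly stationary fields with finite fourth moments and spectral densities $S,\tilde S$. Assume that the restrictions of $(f,\tilde f)$ to sets at distance greater than $r$ are independent. If $M\in C_c^\infty$ vanishes for $|k|\le2r$, then*

$$\|M(Df\cdot D^{-1}\tilde f)\|_2^2\le\iint|M(k)|^2S(q)\tilde S(k-q)\,\bar dq\,\bar dk.\tag{5}$$

*Proof.* Let $\eta_L=\eta(\cdot/L)$ and $J_L=D(\eta_Lf)\,D^{-1}(\eta_L\tilde f)$. The convolution theorem gives Guigay's formula

$$\hat J_L(k)=e^{-i|k|^2/2}\int(\eta_Lf)(x)\,(\eta_L\tilde f)(x+k)\,e^{-ik\cdot x}dx.$$

Let $c,\tilde c$ be the covariances, and put $t=x-x'$. For $|k|>2r$,

$$\mathbb E\big[f(x)\overline{f(x')}\,\tilde f(x+k)\overline{\tilde f(x'+k)}\big]=c(t)\tilde c(t).$$

Indeed, if $|t|\le r$, the two pairs are independent. If $|t|>r$, one of $|t\pm k|$ exceeds $r$. Then $x$ or $x'$ is farther than $r$ from the other three points, and both sides vanish.

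By Plancherel's theorem, $\int\mathbb E|MJ_L(Ly)|^2dy$ therefore tends to $\int\eta^4$ times the right side of (5).

By stationarity, $MJ_L(Ly)$ has the law of $M[D(\vartheta f)D^{-1}(\vartheta\tilde f)](0)$, where $\vartheta=\eta(y+\cdot/L)$. We have $D^{\pm1}\vartheta\to\eta(y)$ pointwise and boundedly. By (1) and the spectral representation, $D(\vartheta f)(x)\to\eta(y)Df(x)$ in $L^2$, boundedly in $x$, and likewise for $\tilde f$. The above variable thus tends in $L^1$ to $\eta(y)^2M(Df\cdot D^{-1}\tilde f)(0)$. Fatou's lemma proves (5). $\square$

### 2.3. Limits of the Linear Approaches

The CTF model replaces $I-1$ by $2\operatorname{Re}D\psi$, and the three phase retrieval methods of [1] are Fourier multipliers. Neither the model nor these methods suffice here. We set

$$\Gamma(q)=\mathbb Ee^{\psi(q)-\psi(0)}=\exp\big(\tfrac12\mathbb E(\psi(q)-\psi(0))^2\big).\tag{6}$$

This function is even and has a limit $\Gamma_\infty\ne0$ at infinity.

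**Proposition 5.** *(i) Under (A) and (C), neither $\varphi(0)$ nor $B(0)$ is a measurable function of the field $\operatorname{Re}D\psi$.*

*(ii) If $B=0$ and (A), (B) hold, then $\inf_M\|M(I-1)-\varphi\|_2>0$, the infimum being over all multipliers.*

*Proof.* (i) Let $V=iD^{-1}\chi$ with $\chi\in C_c^\infty$ real, and let $Z=\int\mathcal RV\cdot d\xi$. Since $\operatorname{Re}DV=0$, the Gaussian variable $Z$ is independent of $\operatorname{Re}D\psi$. On the other hand $\mathbb E[Z\psi(0)]=V(0)$, whose real and imaginary parts are both nonzero for a suitable $\chi$.

(ii) Here $\mathbb E\,u(x)\overline{u(x')}=\Gamma(x-x')>0$. Apply Stroock's formula with $D$ replaced by $D\eta(k/n)$, let $n\to\infty$, and use (1). In the spectral representation of $\varphi$, the first two chaos kernels of $I$ are

$$c_1(k)=2\Gamma(k)\sin\tfrac{|k|^2}{2},\qquad c_2(q,k-q)=\Gamma(k)\Big[\cos\big(k\cdot q-\tfrac{|k|^2}2\big)-\cos\tfrac{|k|^2}2\Big].$$

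The second chaos has the spectral density $S_2(k)=2\int c_2^2\,S_\varphi(q)S_\varphi(k-q)\,\bar dq$. By (B), it is positive for $k\ne0$. By orthogonality, the squared error is at least

$$\int\big(|1-Mc_1|^2S_\varphi+|M|^2S_2\big)\,\bar dk\ \ge\ \int\frac{S_\varphi S_2}{c_1^2S_\varphi+S_2}\,\bar dk>0.\qquad\square$$

## 3. Regularization for Phase Retrieval

### 3.1. The Quadratic Method

For small $\delta$, the a priori parameter choice is

$$K=\delta^{-1/(1+H)},\qquad Q=K^{1/(1+H)},\qquad \varepsilon=\frac QK=Q^{-H}=\delta^{H/(1+H)^2}.\tag{7}$$

We use a band-pass filter $A$, supported in $K\le|k|\le4K$, and a mollifier $P$:

$$A(k)=\eta(k/2K)-\eta(k/K),\qquad P(k)=\eta(k/Q).$$

The kernel $\rho$ of $P$ satisfies $\|\rho\|_{L^1}\le C$ and $\|\rho\|_{L^2}\le CQ$. The main step of the reconstruction is

$$U=P\big[(AD^{-1}Y)^2\big].\tag{8}$$

We then take a logarithm, unwrapped along a line. Put $N=\lceil\delta^{-3}\rceil$ and $x_j=x+(j\delta,0)$. With the principal logarithm, set

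$$L_j=\frac12\sum_{0\le i<j}\operatorname{Log}\frac{U(x_{i+1})}{U(x_i)},\qquad \psi^\delta(x)=\mu-\frac1N\sum_{j=0}^{N-1}L_j.\tag{9}$$

If this is undefined, or if $|\psi^\delta(x)-\mu|>1/\delta$, we set $\psi^\delta(x)=\mu$. The method uses nothing about the law of the specimen except $H$ and the additive constant $\mu$.

A quantity is called *negligible* if it is $O(K^{-n})$ for every $n$, in every $L^p$ when it is random.

### 3.2. Removal of the Twin Image

In order to use Lemma 3, we work with an arbitrary admissible pair $(\psi,\tilde\psi)$. We set

$$T=e^\psi,\quad\tilde T=e^{\tilde\psi},\quad u=DT,\quad\tilde u=D^{-1}\tilde T,\quad w=AD^{-1}(u\tilde u),$$

and denote the means of $T,\tilde T$ by $m,\tilde m$. The physical case is $\tilde\psi=\bar\psi$, for which $u\tilde u=I$.

**Proposition 6.** *For every admissible pair,*

$$\|w\|_2\le CK^{-H},\qquad\big\|P\big[w^2-\tilde m^2(AT)^2\big]\big\|_2\le C\varepsilon K^{-2H}.\tag{10}$$

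*Proof. Step 1: truncation.* Replace $g$ by $g\,\eta(\cdot/Q)$. This preserves (A) uniformly in $Q$, and changes $T,\tilde T$ negligibly. By Lemma 3, applied jointly to the two fields, $u$ and $\tilde u$ also change negligibly. So does $w$, since the kernel of $AD^{-1}$ has an $L^1$ norm polynomial in $K$. We may thus assume that $g$ is supported in $|x|\le2Q$.

*Step 2: frequency blocks.* Choose a smooth $\zeta\ge0$, supported in the unit disc, with $\sum_{b\in\mathbb Z^2}\zeta(\cdot-b)=1$. Put

$$A_b=A\,\zeta(k/Q-b),\qquad\Pi_b=\eta\big((k-Qb)/4Q\big),\qquad w_b=A_bD^{-1}(u\tilde u).$$

There are $O(\varepsilon^{-2})$ nonzero blocks, all with $|b|\ge\varepsilon^{-1}-1$. Write

$$u\tilde u=u\,P\tilde u+Pu\,\tilde u-Pu\,P\tilde u+(1-P)u\,(1-P)\tilde u.$$

Since Fourier supports add under multiplication, $w_b=x_b+y_b+r_b$, where

$$\begin{aligned}x_b&=A_bD^{-1}(\Pi_bu\cdot P\tilde u),\\ y_b&=A_bD^{-1}(Pu\cdot\Pi_b\tilde u),\\ r_b&=A_bD^{-1}\big((1-P)u\cdot(1-P)\tilde u\big).\end{aligned}$$

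Let $t_b=\tilde mA_bT$ and $\tau=QK^{-1-H}=\varepsilon K^{-H}$. We claim that

$$\|t_b\|_4+\|x_b\|_4+\|y_b\|_4\le C\tau,\qquad\|r_b\|_4\le C\varepsilon\tau.\tag{11}$$

By Lemma 3, it suffices to prove this in $L^2$. Separate the means of $T$ and $\tilde T$. The linear terms are $t_b$ and $mA_bD^{-2}\tilde T$, and they are $O(\tau)$ by Lemma 2.

The other terms have the form in (5), with $f=M_1(T-m)$, $\tilde f=M_2(\tilde T-\tilde m)$ and $M_1,M_2\in\{P,1-P,\Pi_b\}$. Cut off the kernels of $P$ and $\Pi_b$ outside the unit disc. This changes the multipliers negligibly in the supremum norm, and hence changes these terms negligibly. Lemma 4 now applies with $r=4Q+2<K/2$.

For $|k|\ge K$, one of $|q|$ and $|k-q|$ is at least $K/2$. Up to a negligible term, the squared norm is therefore at most

$$CQ^2K^{-2-2H}\int\big(|M_1|^2+|M_2|^2\big)s^2\,dq.$$

The integral is bounded, and it is $O(Q^{-2H})=O(\varepsilon^2)$ when $M_1=M_2=1-P$. This proves (11).

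The spectra of the $w_b$ have bounded overlap, so $\|w\|_2^2\le C\varepsilon^{-2}\tau^2$. This is the first bound in (10).

Next, $P(w_bw_{b'})$ and $P(t_bt_{b'})$ vanish unless $|b+b'|\le4$. There are $O(\varepsilon^{-2})$ such pairs. By (11), the terms containing $r_b$ or $r_{b'}$ contribute at most $C\varepsilon^{-2}\varepsilon\tau^2=C\varepsilon K^{-2H}$. Since $P$ is a contraction, it remains to bound

$$\sum_{|b+b'|\le4}\big[(x_b+y_b)(x_{b'}+y_{b'})-t_bt_{b'}\big](0).\tag{12}$$

*Step 3: localization.* Let $M$ be $A_b$, $\Pi_b$ or $P$, and let $k_0$ be $Qb$, $Qb$ or $0$, respectively. Then $M$ is supported in $|k-k_0|\le8Q$. The kernel of $MD^{\pm1}$ is $O(Q^2)$. By nonstationary phase, it is $O(Q^2|x\mp k_0|^{-n})$ for every $n$ when $|x\mp k_0|\ge20Q$. We discard this tail at a negligible cost. Then $MD^{\pm1}F(y)$ involves $F$ only within $20Q$ of $y\mp k_0$.

After this truncation, $x_b(0)$ is bilinear in $T$ near $0$ and $\tilde T$ near $Qb$. Likewise, $y_b(0)$ is bilinear in $T$ near $Qb$ and $\tilde T$ near $2Qb$. Here "near" means within $40Q$.

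Let $\mathcal F_a$ be generated by $\xi$ in the disc of radius $42Q$ about $Qa$. The truncated version $v_b$ of $x_b(0)+y_b(0)$ is measurable with respect to $\mathcal F_0\vee\mathcal F_b\vee\mathcal F_{2b}$. For small $\delta$ and $|b+b'|\le4$, the five discs indexed by $0,b,2b,b',2b'$ are disjoint.

Conditioning on $\mathcal F_0$ therefore replaces $\tilde T$ by $\tilde m$ in $x_b(0)$, and replaces both fields by their means in $y_b(0)$. Since $\Pi_b$ annihilates constants, restoring the tails gives

$$v_b^0:=\mathbb E[v_b\mid\mathcal F_0]=t_b(0)+\text{a negligible term}.$$

Thus (12) differs negligibly from the sum of the variables $Z_{bb'}=v_bv_{b'}-v_b^0v_{b'}^0$.

Given $\mathcal F_0$, the variables $v_b$ and $v_{b'}$ are independent, so $Z_{bb'}$ has conditional mean zero. Two of the $Z_{bb'}$ are conditionally independent unless their outer discs meet. Each is thus orthogonal to all but a bounded number of the others. By (11),

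$$\Big\|\sum Z_{bb'}\Big\|_2^2\le C\varepsilon^{-2}\tau^4=C\varepsilon^2K^{-4H}.\qquad\square$$

### 3.3. The Local Mean Square of the Texture

**Proposition 7.** *Let $\psi$ be admissible, and let $\sigma=\mathbb E(A\psi)^2$. Then*

$$\big\|P[(AT)^2]-\sigma T^2\big\|_2\le C\varepsilon K^{-2H}.\tag{13}$$

*Proof.* Put $X=A\psi$, so that $\|X\|_p\le CK^{-H}$. We first show that

$$\|AT-TX\|_4\le C\varepsilon K^{-H}.\tag{14}$$

Since $\min(H,1)>H/(1+H)$, we can choose a noninteger $h\in(0,H)$ such that

$$h':=h+\min(h,1)\ge H+\frac{H}{1+H}.$$

Write $\psi(y)-\psi(0)=\pi(y)+r(y)$, where $\pi$ is the mean-square Taylor polynomial of degree $\lfloor h\rfloor$. As $\int|k|^{2h}s^2<\infty$, we have $\|r(y)\|_p\le C|y|^h$. For $|y|\le1$,

$$e^{\pi+r}-e^\pi-r=(e^\pi-1)r+e^\pi(e^r-1-r)=O(|y|^{h'})\quad\text{in }L^p.$$

Expand $e^\pi$ to degree $\lfloor h\rfloor+1$. It follows that $T(y)/T(0)-\psi(y)$ is a random polynomial in $y$ plus a remainder. In $L^p$, this remainder is $O(|y|^{h'})$ for $|y|\le1$ and grows at most polynomially.

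The kernel of $A$ is $K^2a(Ky)$, where $a$ is a Schwartz function with all moments zero. Hence $\|AT/T-X\|_p\le CK^{-h'}$, which gives (14).

It remains to compare $P(T^2X^2)$ with $\sigma T^2$. Put $F=T^2(X^2-\sigma)$, $G=2\psi(x)+2\overline{\psi(x')}$ and $c(x-x')=\mathbb EX(x)\overline{X(x')}$. In a Gaussian expectation, the factor $e^G$ shifts $X(x)$ and $\overline{X(x')}$ by

$$\alpha=\mathbb E[GX(x)],\qquad\alpha'=\mathbb E[G\overline{X(x')}].$$

Both shifts are $O(K^{-2H})$. Wick's formula gives

$$\mathbb EF(x)\overline{F(x')}=\mathbb Ee^G\,\big(2c^2+4\alpha\alpha'c+\alpha^2\alpha'^2\big)=O\big(|c(x-x')|^2+K^{-8H}\big).$$

We have $\|c\|_{L^2}^2\le C\int A^4s^4\le CK^{-2-4H}$. By Young's inequality,

$$\|PF\|_2^2\le C\|\rho\|_{L^2}^2\|c\|_{L^2}^2+CK^{-8H}\le C\varepsilon^2K^{-4H}.$$

Finally, $|\sigma|\le CK^{-2H}$, and $\|(1-P)T^2\|_2\le CQ^{-H}=C\varepsilon$ by Lemma 2. $\square$

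### 3.4. Convergence Rate

**Theorem 8.** *Assume (A) and (B), and let the noise level in (3) be at most $\delta$. For every $p<\infty$ and all small $\delta$,*

$$\Big\|\frac{U}{\bar m^2\sigma}-T^2\Big\|_p+\|\psi^\delta-\psi\|_p\le C\,\delta^{H/(1+H)^2}.\tag{15}$$

*In particular, the noise-free intensity and $\mu$ determine $B$ and $\varphi$ almost surely.*

*Proof.* We may take $p\ge2$. By Propositions 6 and 7, $P(w^2)-\tilde m^2\sigma T^2$ is $O(\varepsilon K^{-2H})$ in $L^2$ for every admissible pair. The passage from $\Psi$ to $\Psi^*$ preserves $\tilde m$ and $\sigma$, because $(p-1)-(p-2)=1$. By Lemma 3, the same bound holds in $L^p$, and $\|w\|_p\le CK^{-H}$.

Now take $\tilde\psi=\bar\psi$. We have $m\ne0$, and (B) gives

$$-\operatorname{Re}\sigma=\int A^2(S_\varphi-S_B)\,\bar dk\ge cK^{-2H}.$$

Write $AD^{-1}Y=w+n$, where $n$ is the filtered noise. Given $\xi$, the variable $P(wn)(0)$ is Gaussian, so

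$$\|P(wn)\|_p\le C\delta\|\rho\|_{L^2}\|w\|_p\le C\varepsilon K^{-2H}.$$

The mean of $P(n^2)$ has modulus at most $\delta^2|\int A^2e^{i|k|^2}\bar dk|$, which is negligible by nonstationary phase. Its centered part lies in the second chaos and has variance at most $C\delta^4Q^2K^2=C\varepsilon^2K^{-4H}$. Hypercontractivity gives the corresponding $L^p$ bound. This proves the estimate for $U$.

For the logarithm, put $e_j=U(x_j)/(\bar m^2\sigma T(x_j)^2)-1$. By Hölder's inequality, $\|e_j\|_p\le C\varepsilon$ for every $p$. Consider the event on which, for all $j<N$,

$$|e_j|\le\tfrac12,\qquad|\psi(x_{j+1})-\psi(x_j)|\le\tfrac12,\qquad|\psi(x_j)-\mu|\le\tfrac1{4\delta}.$$

Markov's inequality with high moments and a union bound show that its complement has negligible probability. On this event no branch of the logarithm is crossed, so

$$L_j=\psi(x_j)-\psi(x)+\tfrac12\operatorname{Log}(1+e_j)-\tfrac12\operatorname{Log}(1+e_0).$$

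The truncation after (9) is then inactive, and

$$|\psi^\delta(x)-\psi(x)|\le\Big|\frac1N\sum_j(\psi(x_j)-\mu)\Big|+|e_0|+\frac1N\sum_j|e_j|.$$

By (A), the Gaussian average has variance at most $C/(N\delta)\le C\delta^2\le C\varepsilon^2$. On the complement of the event, the error is at most $1/\delta+|\psi(x)-\mu|$, which contributes negligibly. This proves (15).

Without noise, take $\delta=2^{-j}$. The Borel–Cantelli lemma gives almost sure convergence on a countable dense set, and $\psi$ has a continuous version. $\square$

The specimen may also contain an unknown deterministic feature $\psi_0=g*v$, with $v\in L^2$ real. By the Cameron–Martin theorem, adding it changes the law of $\xi$ by a density of $L^2$ norm $\exp(\|v\|_{L^2}^2/2)$. By the Cauchy–Schwarz inequality, the same method recovers $\psi+\psi_0$ at the same rate. Under (C), this covers every $\psi_0$ in the Sobolev space of order $1+H$.

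### 3.5. Optimality of the Rate

**Theorem 9.** *Assume (A) and (C), and let the noise level be $\delta$. For all small $\delta$ and every real measurable function $\Phi$ of the data $Y$,*

$$\|\Phi-\varphi(0)\|_2\ge c\,\delta^{H/(1+H)^2},\qquad\|\Phi-B(0)\|_2\ge c\,\delta^{H/(1+H)^2}.\tag{16}$$

*Proof.* The perturbation $u\mapsto u+i\chi u$, with $\chi$ real, leaves the intensity unchanged to first order. We transfer it to $\psi$ and truncate it at frequency $K$.

*Step 1: the direction.* Let $R_0$ be a large constant, and let $R_0\le|q_0|\le Q$. We may assume $Q+2\le K/2$. Define a real function $\chi$ and a weight $b$ by

$$\hat\chi(q)=\eta(q-q_0)+\eta(q+q_0),\qquad b(q)=i\hat\chi(q)e^{i|q|^2/2}.$$

For jointly stationary fields $N_q$, put $[N_q](x)=\int b(q)e^{iq\cdot x}N_q(x)\,\bar dq$. For a multiplier $M$, put $M_q=M(\cdot+q)$. Then

$$\mathbb E\int|[N_q]|^2dx=\int|b(q)|^2\|N_q\|_2^2\,\bar dq,\qquad M[N_q]=[M_qN_q].\tag{17}$$

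For the first identity, stationarity allows us to replace $N_q(x)$ by $N_q(0)$ under the expectation, and Plancherel's theorem applies. The second follows from Fubini's theorem for integrable kernels, and then by approximation.

Let $P_K=\eta(k/K)$, and define

$$F_q(x)=e^{\psi(x+q)-\psi(x)},\qquad V_0=[F_q],\qquad V=P_KV_0.$$

By (1) and (17),

$$D(TV_0)=[D_q\,T(\cdot+q)]=i\chi u.\tag{18}$$

By Lemma 2, $F_q$ has a bounded mean and a centered spectral density at most $Cs^2$, uniformly in $q$.

*Step 2: the cost for the law of the specimen.* Let $M=P_K/s$. We have $s(k+q)^{-2}\le C(s(k)^{-2}+s(q)^{-2})$. Hence, on the support of $b$,

$$\|M_qF_q\|_2^2\le Cs(q)^{-2}+C\int_{|k+q|\le2K}\frac{s(k)^2}{s(k+q)^2}\,dk\le C(Q^{2+2H}+K^2)\le CK^2.$$

By (17), $\mathbb E\|s^{-1}V\|_{L^2}^2\le CK^2$, and the same holds with $\psi^*$ in place of $\psi$. Apply (4) with $p=3$ at each point, integrate, and use $n+1\le2^n$. By (2), the function $v=\mathcal RV$ satisfies

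$$\mathbb E(\operatorname{div}v)^2\le CK^2.\tag{19}$$

*Step 3: the cost for the data.* The variation of the intensity is $J=2\operatorname{Re}(\bar u\,D(TV))$. By (17) and (18),

$$J=-2\operatorname{Re}\big[\bar u\,D_q\big(T\,(1-P_K)_qF_q\big)\big].$$

The symbol $(1-P_K)_q$ vanishes for $|k|\le K/2$. So $(1-P_K)_qF_q$ is $O(K^{-H})$ in $L^2$ for every admissible field, and hence in every $L^p$. Multiplication by $T$ and the isometry $D_q$ preserve the $L^2$ bound. Lemma 3 again upgrades it to $L^4$. Since $\|u\|_4\le C$, (17) gives

$$\mathbb E\|J\|_{L^2}^2\le CK^{-2H}=C\delta^2K^2.\tag{20}$$

*Step 4: integration by parts.* Set

$$Z=\operatorname{div}v-\delta^{-1}\int J\,dW.$$

By (19) and (20), $\|Z\|_2\le CK$. We claim that $\mathbb E[Z\mid Y]=0$.

Let $\Theta(Y)$ be a smooth function, bounded together with its derivatives, of finitely many variables $\langle Y,f_i\rangle$ with $f_i\in C_c^\infty$. Keeping $V$ fixed, define $u_n,Y_n,J_n$ by replacing $D$ with $D_n=D\eta(k/n)$.

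Then $\int f_i|u_n|^2$ is an elementary functional of $(\psi,\bar\psi)$. Since $g*v=V$, its derivative along $v$ is $\int f_iJ_n$. Integration by parts in $\xi$ and in $W$ gives

$$\mathbb E[\Theta(Y_n)Z]=\sum_i\mathbb E\Big[\partial_i\Theta(Y_n)\int f_i(J_n-J)\Big].$$

We have $\|u_n-u\|_2\to0$. By (17), $\mathbb E\|TV\|_{L^2}^2<\infty$, so $\mathbb E\|(D_n-D)(TV)\|_{L^2}^2\to0$. Passing to the limit yields $\mathbb E[\Theta(Y)Z]=0$. Such functions $\Theta$ are dense, and the claim follows.

*Step 5: summation over frequencies.* Let $\omega=-i$ or $\omega=-1$, so that $\operatorname{Re}(\omega\psi)$ is $\varphi$ or $B$. The best estimator in mean square is the conditional mean. Its error

$$e(x)=\operatorname{Re}\big(\omega\psi(x)-\omega\,\mathbb E[\psi(x)\mid Y]\big)$$

is stationary. Let $\nu$ be its spectral measure.

By (6), $\mathbb E\operatorname{Re}(\omega V)=\gamma\chi$, where $\gamma$ is the real even multiplier

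$$\gamma(q)=\operatorname{Re}\big(i\omega\Gamma(q)e^{i|q|^2/2}\big).$$

Define $\gamma_\infty$ in the same way from $\Gamma_\infty$, and let $\chi_1=\gamma_\infty\chi$, a real Schwartz function. By Step 4 and integration by parts,

$$\mathbb E\Big[Z\int\chi_1e\Big]=\mathbb E\int\chi_1\operatorname{Re}(\omega V)=\int\gamma\gamma_\infty\hat\chi^2\,\bar dq.$$

By the Riemann–Lebesgue lemma, the last integral tends to $|\Gamma_\infty|^2\int\eta^2\,\bar dq>0$ as $|q_0|\to\infty$. It is thus at least $c$ if $R_0$ is large.

The Cauchy–Schwarz inequality gives $\int|\hat\chi_1|^2d\nu\ge cK^{-2}$. Hence the two discs of radius $2$ about $\pm q_0$ have total $\nu$-measure at least $cK^{-2}$. Sum over $q_0\in\mathbb Z^2$ with $R_0\le|q_0|\le Q$. The discs have bounded overlap, so

$$\|e\|_2^2=\nu(\mathbb R^2)\ge cQ^2K^{-2}=c\varepsilon^2.\qquad\square$$

## 4. Regularization for Phase Contrast Tomography

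### 4.1. Projections of a Slab

Let $\mathbf r=(x,y,z)$ and $\Sigma=\{|y|\le a/2\}$. For the refractive index $1-\delta_n+i\beta$, we model $f=-(2\pi/\lambda)(\beta+i\delta_n)$ as

$$f=f_0(y)+G*(1_\Sigma\,\Xi).\tag{21}$$

Here $f_0$ is a known integrable mean profile, and $\Xi$ is a vector of white noises on $\mathbb R^3$. We assume $H>1/2$, and that $G$ satisfies (A) and (B) on $\mathbb R^3$ with the same formula for $s$. In (B), the two spectra are $|\widehat{\operatorname{Im}G}|^2$ and $|\widehat{\operatorname{Re}G}|^2$.

Put $e_\theta=(\cos\theta,\sin\theta,0)$ and $X_\theta(\mathbf r)=(\mathbf r\cdot e_\theta,z)$. Let $R_\theta$ denote integration along the lines on which $X_\theta$ is constant. For $|\theta|\le\theta_0<\pi/2$, the data are given by (3), with $\psi_\theta=R_\theta f$ and a noise $W_\theta$. Each $W_\theta$ is a white noise independent of $\Xi$. Its dependence on $\theta$ is measurable and otherwise arbitrary.

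These projections sample the double wedge

$$\mathcal W=\{\tau e_\theta+k_ze_z:\ |\theta|\le\theta_0,\ \tau,k_z\in\mathbb R\}.$$

Let $f_{\mathcal W}$ be the visible part of $f$, obtained by replacing $\hat G$ with $1_{\mathcal W}\hat G$ in (21).

### 4.2. Coupling with Filtered Backprojection

As in [1], we combine phase retrieval with a truncated Riesz potential, here $\Lambda(\tau,k_z)=|\tau|P(\tau,k_z)$:

$$f^\delta(\mathbf r)=f_0(y)+\frac1{2\pi}\int_{-\theta_0}^{\theta_0}(\Lambda\psi_\theta^\delta)(X_\theta(\mathbf r))\,d\theta.\tag{22}$$

We need the smoothing estimate for the Radon transform [16, Theorem II.5.1], integrated in $z$. For $\phi$ supported in a unit ball, it reads

$$\int_{-\pi/2}^{\pi/2}\iint(1+\tau^2)^{1/2}|\widehat{R_\theta\phi}|^2\,d\tau\,dk_z\,d\theta\le C\|\phi\|_{L^2}^2.\tag{23}$$

**Theorem 10.** *Under the assumptions of Section 4.1, let the noise level be at most $\delta$, with $\delta$ small. For every unit ball $\Omega$,*

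$$\big(\mathbb E\|f^\delta-f_{\mathcal W}\|_{L^2(\Omega)}^2\big)^{1/2}\le C\,\delta^{(H-1/2)/(1+H)^2},\tag{24}$$

*where $C$ also depends on $a$ and $\theta_0$. The noise-free holograms for $|\theta|<\pi/2$ determine $\delta_n$ and $\beta$ almost surely.*

*Proof.* The map $X_\theta$ sends Lebesgue measure on $\Sigma$ to $a/\cos\theta$ times Lebesgue measure on the plane. Hence $\psi_\theta$ has the form of Definition 1, with kernel $(a/\cos\theta)^{1/2}R_\theta G$.

The Fourier slice theorem gives the spectral conditions in (A) and (B). The tail condition follows from the Cauchy–Schwarz inequality along each line. All constants are uniform for $|\theta|\le\theta_0$. By Theorem 8, the stationary error $E_\theta=\psi^\delta_\theta-\psi_\theta$ has a spectral measure $\nu_\theta$ of mass at most $C\varepsilon^2$.

With $\psi_\theta$ in place of $\psi_\theta^\delta$, formula (22) gives (21) with $\hat G$ replaced by $1_{\mathcal W}\,\eta(k/Q)\hat G$. This follows from the slice theorem and polar coordinates. At each point, the mean-square distance of this field from $f_{\mathcal W}$ is at most

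$$C\int_{k\in\mathbb R^3,\ |k|\ge Q}s(k)^2\,dk\le CQ^{1-2H}.$$

It remains to estimate the backprojection of $\Lambda E_\theta$. Let $\eta_\theta$ be the translate of $\eta$ that equals $1$ on $X_\theta(\Omega)$. By (23) and duality, the expected squared norm in $L^2(\Omega)$ is at most

$$C\int_{-\theta_0}^{\theta_0}\mathbb E\iint\frac{|\widehat{\eta_\theta\Lambda E_\theta}|^2}{(1+\tau^2)^{1/2}}\,d\tau\,dk_z\,d\theta\le C\int_{-\theta_0}^{\theta_0}\!\int\frac{\Lambda^2\,d\nu_\theta}{(1+\tau^2)^{1/2}}\,d\theta\le CQ\varepsilon^2.$$

The first inequality uses the spectral representation and the rapid decay of $\hat\eta$. Since $Q\varepsilon^2=Q^{1-2H}$, this proves (24).

Without noise, letting $\delta\to0$ recovers $f_{\mathcal W}$. As $\theta_0\to\pi/2$, the field $f_{\mathcal W}$ tends to $f$ in mean square. $\square$

For a Porod spectrum $|k|^{-4}$, that is $H=1$, the rates are $\delta^{1/4}$ for each projection and $\delta^{1/8}$ for the visible part of the index. The exponent $1/8$ also occurs in [1], but for a different model and noise, so the two results are not directly comparable.

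## 5. Conclusion

For extended Gaussian specimens satisfying (A) and (B), one Fresnel image determines phase and absorption almost surely, given their means. There is no critical strength for this property, and the quadratic formula (8) leads to a convergent regularization method. Under the additional condition (C), its rate $\delta^{H/(1+H)^2}$ is optimal among all methods, while the linearized problem is not identifiable.

Optimality is not claimed for pure phase or single-material objects, where (C) fails, nor for the tomographic rate. The dependence of the constants on the strength of the specimen has not been quantified, and the method has not been tested numerically.
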